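# A short proof of asymptotic eigenvalue degeneracy for one-dimensional Fokker–Planck operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angeletti, Castagnari and Zirilli determined the small-noise limit of the spectrum of the Fokker–Planck operator with a quartic double-well potential, by way of a norm resolvent estimate. We obtain the resolvent estimate and the convergence of eigenvalues and spectral projectors from one inequality for a piecewise linear cutoff. The slope of the cutoff cancels the Taylor remainder of the potential, and the same inequality gives the upper and the lower bounds. The eigenvalues converge with error $O(\varepsilon)$. This holds for every $C^3$ potential $f$ on the line with finitely many critical points, all nondegenerate, such that $|f'|\to\infty$ at infinity and $f''\le C(1+f'^2)$.

## §1. Introduction

When the wells of a potential separate in a singular limit, distinct eigenvalues may acquire a common limit. This happens in quantum mechanics and in the theory of diffusions with weak noise. Here we consider the diffusion $dx=-f'(x)\,dt+\varepsilon\,dw$, whose density evolves under the Fokker–Planck operator

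$$L_\varepsilon u=\frac{\varepsilon^2}{2}u''+(f'u)',\qquad x\in\mathbb R. \tag{1.1}$$

The report [1] uses such diffusions for global optimization. It leaves the convergence of the optimization method unproved, and its theorems are those of Appendix A2, the paper [2]. The main result of [2] is in its Theorems 5.1–5.5. For a quartic $f$ with two minimizers, the Schrödinger form of $L_\varepsilon$ is close in norm resolvent sense to a solvable model, and its eigenvalues tend to those of three independent harmonic oscillators. We prove all five theorems, using no result of [2].

The argument of [2] follows Isaacson [3]. It needs quadratic operator inequalities for six hamiltonians, twelve further norm estimates, and the solution of the model by special functions.

The simplest complete proof of the eigenvalue limit known to us is Simon's [4], [5, Ch. 11], which remains the standard one [6], [7]. It has two halves. The upper bound uses truncated oscillator eigenfunctions. The lower bound uses the IMS localization formula, a quadratic partition of unity at an intermediate scale, and a finite rank correction. In our normalization its error is $O(\varepsilon^{2/5})$. Other approaches use Dirichlet decoupling [8], a twisting unitary [9], Agmon estimates [10] or heat traces [11]. For smooth potentials and a fixed eigenvalue, [4] and [10] go on to full asymptotic expansions, which we do not attempt.

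The proof below replaces both halves of Simon's argument by one symmetric estimate. It uses no oscillator eigenfunctions, localization formula, intermediate scale or finite rank correction, and it gives norm resolvent convergence as well. The idea is as follows. At distance $d$ from a well, the ratio of the true potential to its harmonic approximation, both shifted by a constant, is $1+O(\varepsilon d)$. Multiplying a function by the tent $(1-\kappa\varepsilon d)_+$, with $\kappa$ a large constant, therefore compensates for the change of potential in either direction. The cost is the slope $\kappa\varepsilon$.

Transplanting trial functions with a cutoff is classical. Comparing operators inside a common Hilbert space is due to Weidmann, and comparing their forms through identification maps has been developed by Post; see [12]. What we have not found in the literature is this choice and use of the cutoff.

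In §2 we pass to the Schrödinger form. In §3 we record the two properties of the potentials that are needed. The basic estimate is proved in §4, and the spectral results are deduced in §5. Some remarks are collected in §6.

## §2. The Schrödinger form of the problem

Throughout, $f\in C^3(\mathbb R)$ has finitely many critical points $x_1<\dots<x_m$, with $m\ge1$, and

$$a_i:=f''(x_i)\ne0,\qquad \lim_{|x|\to\infty}|f'(x)|=\infty,\qquad f''\le C(1+f'^2). \tag{2.1}$$

The letters $c,C$ denote positive constants independent of $\varepsilon$, which is always taken small enough.

Put $h=\varepsilon/\sqrt2$. The substitution $u(hy)=e^{-f(hy)/2h^2}v(y)$ turns $-L_\varepsilon$ into

$$H_\varepsilon=-\frac{d^2}{dy^2}+W_\varepsilon,\qquad W_\varepsilon(y)=\frac{f'(hy)^2}{4h^2}-\frac{f''(hy)}2, \tag{2.2}$$

acting in $L^2(\mathbb R)$. Let $y_i=x_i/h$ and $d(y)=\min_i|y-y_i|$. The limiting operator acts on $m$ separate lines:

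$$K=\bigoplus_{i=1}^m\Big(-\frac{d^2}{dy^2}+Q_i\Big),\qquad Q_i(y)=\frac{a_i^2}{4}(y-y_i)^2-\frac{a_i}2. \tag{2.3}$$

Its eigenvalues $e_0\le e_1\le\cdots$ do not depend on $\varepsilon$. Counted with multiplicity, they are the numbers

$$|a_i|\big(k+\tfrac12\big)-\tfrac12a_i,\qquad i=1,\dots,m,\quad k=0,1,2,\dots \tag{2.4}$$

By the *quartic case* we mean that $f$ is a quartic polynomial with two minimizers $x_1,x_3$ and a maximizer $x_2$. After a reflection, $x_1$ is a global minimizer, or equivalently $x_3-x_2\le x_2-x_1$. This case satisfies (2.1). It covers both $f_1=(x^2-\alpha^2)^2$ and the asymmetric quartic $f_2$ of [2], for which $H_\varepsilon$ is called $M_\varepsilon$ and $N_\varepsilon$ respectively.

## §3. The approximating potentials

In the quartic case, [2] introduces two further potentials. We recall them because they occur in its statements. The eigenvalue limit does not require them.

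Let $b_3$ be the zero of $f''$ in $(x_2,x_3)$, and put $b_1=2x_2-b_3\in(x_1,x_2)$ and $\beta=\pi/(b_3-b_1)$. The points $b_1,b_3$ divide the line into open intervals $J_i\ni x_i$, $i=1,2,3$. On $J_i$ set $k_*=a_i/2$ and

$$p_*(x)=\frac{a_i}4\Big(x-b_i-\frac{(x_i-b_i)^2}{x-b_i}\Big)\quad(i=1,3),\qquad p_*(x)=\frac{a_2}{2\beta}\tan\beta(x-x_2)\quad(i=2).$$

Define

$$W^{(2)}_\varepsilon(y)=h^{-2}p_*(hy)^2-k_*(hy). \tag{3.1}$$

Next fix $0<\delta<1/3$ and an index $j$, and put $\Lambda=W_\varepsilon^{(2)}(y_j+\varepsilon^{-\delta})$. Define

$$W^{(1)}_\varepsilon=\min(W^{(2)}_\varepsilon,\Lambda)\ \text{ on }[y_1,y_3],\qquad W^{(1)}_\varepsilon=W^{(2)}_\varepsilon\ \text{ elsewhere}. \tag{3.2}$$

With $j=2$ for $f_1$ and $j=1$ for $f_2$, these are the potentials (3.1), (3.10), (3.23) and (3.31) of [2]. (We read the leading coefficient in the third line of (3.23) there as $a_1^2/16$, as the text after that formula requires.) Write $H^{(1)}_\varepsilon$, $H^{(2)}_\varepsilon$ for the corresponding hamiltonians.

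Every hamiltonian is understood as the Friedrichs extension from smooth functions with compact support away from the singularities of the potential. These are the operators of [2]. Indeed, the potentials are bounded below and exceed $3/(4t^2)$ at small distance $t$ from a singularity, so the self-adjoint extension is unique by Weyl's limit point criteria [13, Theorems X.7, X.8, X.10].

Fix $r>0$ smaller than half of every gap $x_{i+1}-x_i$ and, in the quartic case, smaller than every $|x_i-b_l|$. The intervals $I_i=(y_i-r/h,\,y_i+r/h)$ are then disjoint and contain no singularity.

**Definition 3.1.** Let $P=P_\varepsilon$ be a family of real potentials, each tending to $+\infty$ at infinity and continuous except at finitely many points outside the $I_i$. We say that $P$ has *range* $R=R(\varepsilon)\in(0,r/h]$ if

$$|P-Q_i|\le C\,\frac dR\,(1+d^2)\qquad\text{where } d=|y-y_i|<R, \tag{3.3}$$

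$$P\ge c\min(d,R)^2-C\qquad\text{everywhere}. \tag{3.4}$$

**Proposition 3.2.** *Under (2.1), $W_\varepsilon$ has range $r/h$. In the quartic case, $W^{(2)}_\varepsilon$ has range $r/h$, and $W^{(1)}_\varepsilon$ has range $\rho\varepsilon^{-\delta}$ for some constant $\rho>0$.*

*Proof:* Both $W_\varepsilon$ and $W_\varepsilon^{(2)}$ have the form $P(y)=h^{-2}p(hy)^2-k(hy)$, where $(p,k)$ is $(f'/2,f''/2)$ or $(p_*,k_*)$. In both cases, for $|t|<r$,

$$p(x_i+t)=\tfrac12a_it+O(t^2),\qquad k(x_i+t)=\tfrac12a_i+O(|t|).$$

Hence $P-Q_i=O(hd+hd^3+h^2d^4)$ on $I_i$. Since $hd<r$ there, (3.3) follows.

The function $p$ has simple zeros at the $x_i$ and no others, and $|p|\to\infty$ at infinity and at its singularities. So $p(hy)^2\ge c\min(hd,r)^2$. Also $k\le C(1+p^2)$, so $P\ge p(hy)^2/2h^2-C$ for small $h$. This gives (3.4) and the growth at infinity.

Finally, (3.4) for $W^{(2)}_\varepsilon$ gives $\Lambda\ge c\varepsilon^{-2\delta}-C$, and (3.3) gives $W^{(2)}_\varepsilon\le C(1+d^2)$ on each $I_i$. Take $R=\rho\varepsilon^{-\delta}$ with $\rho$ small. Then $W^{(1)}_\varepsilon=W^{(2)}_\varepsilon$ where $d<R$, and $W^{(1)}_\varepsilon\ge\min(W^{(2)}_\varepsilon,R^2)$ everywhere. Conditions (3.3) and (3.4) survive a decrease of $R$, so they hold for $W^{(1)}_\varepsilon$. ∎

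## §4. The basic estimate

Let $\Omega_1,\Omega_2$ each be a finite disjoint union of open intervals, and identify them along finitely many common open subintervals. We work in $L^2(\Omega_1\cup\Omega_2)$, extending functions by zero. For continuous $\Phi_j:\Omega_j\to[1,\infty)$ put

$$q_j(u)=\int_{\Omega_j}\big(|u'|^2+\Phi_j|u|^2\big).$$

Let $G_j$ be the inverse of the Friedrichs operator $-d^2/dy^2+\Phi_j$ in $L^2(\Omega_j)$, extended by zero on the orthogonal complement.

**Lemma 4.1.** *Let $\chi$ be a Lipschitz function with values in $[0,1]$ and compact support in $\Omega_1\cap\Omega_2$. Suppose that*

(i) *$\chi^2\Phi_1\le\Phi_2$ and $\chi^2\Phi_2\le\Phi_1$ where $\chi>0$;*

(ii) *$|\chi'|\le\eta$;*

(iii) *$1-\chi\le\eta\sqrt{\Phi_j}$ on $\Omega_j$, for $j=1,2$.*

*Then $\|G_1-G_2\|\le4\eta$.*

*Proof:* Fix $g$ with $\|g\|=1$. The vector $G_jg$ represents the functional $\langle g,\cdot\rangle$ in the inner product of $q_j$. Therefore

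$$N_j:=\langle g,G_jg\rangle^{1/2}=\sup\{|\langle g,u\rangle| : q_j(u)\le1\}\le1,$$

where $u$ runs over Lipschitz functions with compact support in $\Omega_j$.

Let $q_1(u)\le1$. By (iii), $\|u-\chi u\|\le\eta$. By the triangle inequality, (i) and (ii),

$$q_2(\chi u)^{1/2}\le\Big(\int\chi^2|u'|^2+\chi^2\Phi_2|u|^2\Big)^{1/2}+\|\chi'u\|\le1+\eta .$$

Thus

$$|\langle g,u\rangle|\le|\langle g,\chi u\rangle|+\eta\le(1+\eta)N_2+\eta\le N_2+2\eta .$$

So $N_1\le N_2+2\eta$, and by symmetry $|N_1-N_2|\le2\eta$. Hence $|\langle g,(G_1-G_2)g\rangle|=|N_1^2-N_2^2|\le4\eta$. Since $G_1-G_2$ is self-adjoint, the lemma follows. ∎

Now let $\Omega_1$ be the real line with the singularities of $P$ removed. Let $\Omega_2$ consist of the $m$ lines on which $K$ acts, the $i$-th being identified with $\Omega_1$ along $I_i$. On the $i$-th line put $d=|y-y_i|$, which agrees with the earlier definition on $I_i$. The space $L^2(\Omega_1\cup\Omega_2)$ does not depend on $P$.

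**Theorem 4.2.** *Let $P$ have range $R$, and let $H=-d^2/dy^2+P$. There are constants $A,z_0,\varepsilon_0>0$ such that, for $z\ge z_0$ and $0<\varepsilon<\varepsilon_0$,*

$$\|(H+z)^{-1}-(K+z)^{-1}\|\le A/R, \tag{4.1}$$

*both resolvents being extended by zero to $L^2(\Omega_1\cup\Omega_2)$.*

*Proof:* Put $\Phi_1=P+z$, and $\Phi_2=Q_i+z$ on the $i$-th line. By (3.4) and (2.3) there are $z_0$ and $c\in(0,1]$ such that, for $z\ge z_0$,

$$\Phi_j\ge1+c\min(d,R)^2,\qquad j=1,2. \tag{4.2}$$

Dividing (3.3) by $\Phi_2$, we find a constant $\kappa\ge2$, independent of $\varepsilon$ and $z$, such that

$$|\Phi_1/\Phi_2-1|\le\kappa d/R\qquad\text{where } d<R. \tag{4.3}$$

Take

$$\chi=(1-\kappa d/R)_+,\qquad \eta=\frac{\kappa}{R\sqrt c}.$$

The function $\chi$ vanishes for $d\ge R/2$, so it has compact support in $\bigcup I_i$. Where $\chi>0$, (4.3) says that

$$\chi\le\Phi_1/\Phi_2\le2-\chi\le1/\chi ,$$

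which implies (i). Condition (ii) holds because $|\chi'|\le\kappa/R$. By (4.2),

$$1-\chi\le\frac\kappa R\min(d,R)\le\eta\sqrt{\Phi_j},$$

which is (iii). Lemma 4.1 gives (4.1) with $A=4\kappa/\sqrt c$. ∎

## §5. Eigenvalues and spectral projectors as ε → 0

We begin with Theorem 5.1 of [2], which asserts the following bounds with some positive power of $\varepsilon$.

**Theorem 5.1.** *In the quartic case there are $A,z_0,\varepsilon_0>0$ such that, for $z\ge z_0$ and $0<\varepsilon<\varepsilon_0$,*

$$\|(H_\varepsilon+z)^{-1}-(H^{(2)}_\varepsilon+z)^{-1}\|\le A\varepsilon, \tag{5.1}$$

$$\|(H^{(1)}_\varepsilon+z)^{-1}-(H_\varepsilon+z)^{-1}\|+\|(H^{(1)}_\varepsilon+z)^{-1}-(H^{(2)}_\varepsilon+z)^{-1}\|\le A\varepsilon^{\delta}. \tag{5.2}$$

*Proof:* By Proposition 3.2 and Theorem 4.2, the resolvents of $H_\varepsilon$ and $H_\varepsilon^{(2)}$ are within $C\varepsilon$ of $(K+z)^{-1}$, and that of $H^{(1)}_\varepsilon$ is within $C\varepsilon^\delta$. Apply the triangle inequality. ∎

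All our potentials are bounded below and tend to $+\infty$ at infinity, so the resolvents are compact by Rellich's theorem. Let $E_0(\varepsilon)\le E_1(\varepsilon)\le\cdots$ be the eigenvalues of $H_\varepsilon$. The eigenvalues of $L_\varepsilon$ are the $-E_n(\varepsilon)$.

**Theorem 5.2.** *Under (2.1) there are $A,z_0,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and all $n\ge0$,*

$$\Big|\frac1{E_n(\varepsilon)+z_0}-\frac1{e_n+z_0}\Big|\le A\varepsilon. \tag{5.3}$$

*In particular $E_n(\varepsilon)=e_n+O(\varepsilon)$ for each fixed $n$. In the quartic case the same holds for the eigenvalues of $H^{(2)}_\varepsilon$.*

*Proof:* The positive eigenvalues of a compact operator $G\ge0$ of infinite rank, in decreasing order and starting from $n=0$, are

$$\max_{\dim S=n+1}\ \min_{g\in S,\ \|g\|=1}\langle g,Gg\rangle .$$

Each of them changes by at most $\|G-G'\|$ when $G$ is replaced by $G'$. Extension by zero does not affect them. Now use Proposition 3.2 and (4.1). ∎

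For $f_1$ we have $(a_1,a_2,a_3)=(8\alpha^2,-4\alpha^2,8\alpha^2)$. Ordering the numbers (2.4) gives, for $n\ge0$,

$$E_0,E_1\to0,\qquad E_{2+4n}\to4\alpha^2(2n+1),\qquad E_{3+4n},\,E_{4+4n},\,E_{5+4n}\to8\alpha^2(n+1).$$

This is Theorem 5.4 of [2]. For $f_2$, the constants called $c,c_1,c_2$ in [2] are $a_1/2,a_2/2,a_3/2$. So (2.4) is the list of limits in Theorem 5.5 of [2], and that theorem follows too.

The multiplicities can be read off in every quartic case. The limit $0$ is double. The residues of $1/f'$ sum to zero, so $1/|a_2|=1/a_1+1/a_3$. A number that is an integer multiple of two of $a_1,|a_2|,a_3$ is therefore an integer multiple of the third. Thus each positive limit is simple or triple, and triple limits occur exactly when $a_1/a_3=(x_2-x_1)/(x_3-x_2)$ is rational.

It remains to prove Theorems 5.2 and 5.3 of [2].

**Theorem 5.3.** *In the quartic case, let $D$ be a closed disc centered at an eigenvalue $e$ of $K$ and containing no other point of its spectrum. For small $\varepsilon$:*

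(i) *the circle $\partial D$ lies in the resolvent sets of $H_\varepsilon$ and $H^{(2)}_\varepsilon$, and*

$$\sup_{\zeta\in\partial D}\|(H_\varepsilon-\zeta)^{-1}-(H^{(2)}_\varepsilon-\zeta)^{-1}\|\le C_D\,\varepsilon ;$$

(ii) *the spectral projectors of the two operators for $D$ differ by $O(\varepsilon)$ in norm, and the rank of each is the multiplicity of $e$;*

(iii) *the eigenvalues of $H_\varepsilon$ are simple, and $E_0(\varepsilon)=0$.*

*Proof:* Write $H=H_\varepsilon$ and $H'=H^{(2)}_\varepsilon$. Apply Theorem 5.2 to the finitely many indices up to the first $e_n$ lying to the right of $D$. Since the eigenvalues are ordered, both spectra stay at a fixed positive distance from $\partial D$, and both ranks are as stated.

Hence $B=1+(z_0+\zeta)(H-\zeta)^{-1}$, and the operator $B'$ defined likewise from $H'$, are uniformly bounded on $\partial D$. The resolvent identity gives

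$$(H-\zeta)^{-1}-(H'-\zeta)^{-1}=B\big[(H+z_0)^{-1}-(H'+z_0)^{-1}\big]B'.$$

So (5.1) implies (i), and integration over $\partial D$ gives (ii).

Two eigenfunctions of $H$ with the same eigenvalue lie in $H^1(\mathbb R)$. Their Wronskian is constant and integrable, hence zero, so they are proportional. Finally, the form of $H$ is $\|v'+f'(hy)v/2h\|^2\ge0$, and it vanishes at the rapidly decreasing function $e^{-f(hy)/2h^2}$. This proves (iii). ∎

## §6. Conclusions

The eigenvalue limit rests on Taylor's formula, Lemma 4.1 applied to a tent function, and the max–min principle. The only spectral information used about the limit is the list (2.4), and the model $H^{(2)}_\varepsilon$ never has to be solved. The exponent in (5.2) has not been optimized.

Theorem 5.2 also establishes, under (2.1), the limit for general $f$ that is derived formally in §7 of [2]. In particular, the number of eigenvalues tending to zero equals the number of local minimizers of $f$. Some condition at infinity beyond integrability of $e^{-2f/\varepsilon^2}$ is needed. For example, if $f=|x|^{1/2}$ for large $|x|$, then $W_\varepsilon\to0$ at infinity and the essential spectrum is $[0,\infty)$.

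The exponential upper bounds for $E_1(\varepsilon)$ in §6 of [2] are a separate Rayleigh–Ritz computation and are not treated here.
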